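# A short self-contained proof of the approximation bounds for partial, prize-collecting, and budgeted sweep cover

Claude

*Autonomous unpublished manuscript*

**Abstract** A point is sweep-covered when mobile sensors visit it during every time window of a prescribed length. For metric graphs with identical sensors, a common period and no base stations, Liang, Zhang and Du obtained an 8-approximation for partial sweep cover (PSC), a Lagrangian multiplier preserving algorithm with factor 8 (8-LMP) for prize-collecting sweep cover (PCSC), and a bicriteria $(4,\frac12)$-approximation for budgeted sweep cover (BSC). Their proof calls three different primal-dual algorithms for tree problems. We prove all three results, including the weighted versions of PSC and BSC, from one elementary induction and one binary search. No external approximation theorem is needed, and the bounds improve to 7, 5-LMP and $(4,\frac47)$.

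**Keywords** Sweep cover · Partial cover · Prize-collecting cover · Budgeted cover · Arborescence · Approximation algorithm

## 1 Introduction

Many monitoring tasks only require that each position of interest be inspected regularly, so a few mobile sensors can replace many static ones. When serving all positions is too costly, one must also choose which to serve. The choice may be governed by a coverage quota (PSC), by penalties on the neglected positions (PCSC), or by a limit on the number of sensors (BSC).

The main result of Liang, Zhang and Du [12] is that, on metric graphs, PSC admits an 8-approximation, PCSC admits an 8-LMP, and BSC admits a $(4,\frac12)$-bicriteria approximation. The first and third bounds also hold with vertex weights. Their reductions to tree problems are short, and most of the difficulty lies in the tree algorithms they cite. This paper gives a proof in which those algorithms are not needed.

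### 1.1 Related work

Gorain and Mandal [7] gave a 3-approximation for sweep-covering all vertices, by spreading sensors along doubled trees. To select the vertices as well, Liang et al. [12] truncate the edge lengths and solve a tree problem in the resulting graph. For PSC they use Garg's $k$-MST algorithm [5] and its extension to quotas [8]. For PCSC they use the Goemans–Williamson algorithm [6], and for BSC the budgeted tree algorithm of Paul et al. [13]. The analysis of Garg's algorithm alone is the subject of a separate paper [1].

Liang, Tang and Zhang [10] later obtained a 5-LMP for PCSC through a primal-dual forest algorithm with nested dynamic programs. Liang and Zhang [11] studied forests that pay half a period's travel for each component, and modeled this charge by an auxiliary root. They derived a $(3,\frac12)$ bound for BSC, conditional on a 2-approximation for their forest problem.

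Zhao et al. [15] gave a $(1-e^{-1/2}-\varepsilon)$-approximation for weighted BSC that respects the budget, using a minimum-excess path subroutine. They also cut routes into pieces that single sensors can serve and keep the heaviest pieces, as we do below. Their review lists the ratios 8 for PSC and 5 for PCSC.

Two of our ingredients come from outside sweep coverage. The first is that one can efficiently find a *tree* whose prize-collecting value is as good as that of the best *path*. This goes back to Chaudhuri et al. [2] and was extended by Post and Swamy [14]. Dezfuli, Friggstad, Post and Swamy [4] found a combinatorial proof in the style of Edmonds' arborescence algorithm. Lemma 3.1 is a special case of their theorem, and the proof we include is a condensed form of theirs.

The second is to search for a Lagrange multiplier and combine the solutions on its two sides; see [3]. Könemann, Parekh and Segev [9] used this to pass from prize-collecting cover to partial cover at a loss of $\frac43+\varepsilon$. Theorem 3.3 adapts their combination step to sets of unit cost.

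### 1.2 Our contributions

- We prove the main result of [12] from first principles, in the same model, with the bounds 7, 5-LMP and $(4,\frac47)$. The proof uses no linear program, pruning procedure or analysis of simultaneous tight events. Vertex weights require no extra argument.
- The results of [12] are also stated there as reductions, with guarantees $4\alpha$, $4r$ and $(4,\alpha)$ in terms of the ratio of a tree algorithm. For completeness we obtain $3\alpha$, an unconditional 3-LMP, and $(3,\alpha)$. The main proof does not depend on this supplement.

The simplification has two sources. First, an optimal schedule yields a path in the truncated graph. The proof in [12] retains only a tree, and must then approximate an optimal tree, whereas competing with a path takes only a short induction. Second, our main algorithm lets every sensor work alone. Sensors can then be discarded or transferred between solutions one at a time, so quotas and budgets are met by averaging.

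Section 2 fixes the definitions. Sections 3.1–3.4 contain the proof, and Section 3.5 treats the reductions. Section 4 concludes.

## 2 Problem formulation and preliminaries

We are given a graph $G=(V,E)$ on $n$ vertices with metric edge lengths, and $l(u,v)$ denotes the distance between $u$ and $v$. All numerical data are nonnegative rationals. A function on vertices or edges is extended to sets by summation.

**Definition 2.1** (sweep cover) A *schedule* $\mathcal S$ specifies the trajectories of $|\mathcal S|$ sensors, which travel along edges at speed $a$ or stay at a vertex. The set $\mathcal C(\mathcal S)$ of *sweep-covered* vertices consists of those visited in every time window of length $t$.

We choose units so that $a=t=1$.

**Definition 2.2** (PSC) Given vertex weights $w$ and a quota $0<K\le w(V)$, weighted PSC minimizes $|\mathcal S|$ subject to $w(\mathcal C(\mathcal S))\ge K$. PSC is the case $w\equiv1$.

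**Definition 2.3** (PCSC) Given vertex penalties $\pi$ and a sensor cost $c$, PCSC minimizes $c|\mathcal S|+\pi(V\setminus\mathcal C(\mathcal S))$. A polynomial-time algorithm is an *$r$-LMP* if its output always satisfies
$$c|\mathcal S|+r\,\pi(V\setminus\mathcal C(\mathcal S))\le r\cdot opt .$$

Dividing by $r$ shows that an $r$-LMP is also an $r'$-LMP for every $r'\ge r$.

**Definition 2.4** (BSC) Given vertex weights $w$ and an integer $N\ge1$, weighted BSC maximizes $w(\mathcal C(\mathcal S))$ subject to $|\mathcal S|\le N$. BSC is the case $w\equiv1$. A *$(\beta,\alpha)$-bicriteria approximation* runs in polynomial time and covers weight at least $\alpha\cdot opt$ with at most $\beta N$ sensors.

**Definition 2.5** (group) A *group* is a nonempty vertex set, given with a walk of length at most $\frac12$ that visits all its vertices. For a family $\mathcal F$ of groups, $V(\mathcal F)$ is their union and $w(\mathcal F)=w(V(\mathcal F))$.

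One sensor sweep-covers a group by moving back and forth along its walk, or by staying put if the walk is trivial. Hence $|\mathcal F|$ sensors suffice to sweep-cover $V(\mathcal F)$.

**Observation 2.6** *Given weights $w$, a family $\mathcal F$ of groups and an integer $1\le m\le|\mathcal F|$, one can efficiently select $m$ groups whose union has weight at least $\frac{m}{|\mathcal F|}w(\mathcal F)$.*

Indeed, assign each vertex of $V(\mathcal F)$ to one group containing it, and keep the $m$ groups that receive the most weight.

## 3 Algorithms and their theoretical analysis

### 3.1 Framework of the unified approach

Consider a complete digraph with a root $s$, arc costs $g\ge0$ and vertex prizes $p\ge0$. A *rooted tree* contains $s$ and has all its arcs directed away from $s$; it need not be spanning. A *rooted path* is a simple directed path starting at $s$, possibly with no arcs. The *profit* of a rooted tree or path is its total prize minus its total cost.

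**Lemma 3.1** ([4]) *One can find in polynomial time a rooted tree whose profit is at least that of every rooted path.*

*Proof* Call a change of the instance *safe* if the best path profit does not decrease, and every rooted tree of the new instance can be efficiently converted into one of the old instance with at least the same profit. The lemma is trivial when $s$ is the only vertex. By induction, it suffices to remove one other vertex through safe changes.

*Shift.* Give cost zero to all arcs entering $s$. For each $v\ne s$, subtract $\min\{p(v),\min_{u\ne v}g(u,v)\}$ from $p(v)$ and from the cost of every arc entering $v$. A rooted tree uses exactly one arc entering each of its non-root vertices and no other arc, so no profit changes. Now every vertex is entered by a zero-cost arc or is a non-root vertex of zero prize.

*Close.* Replace the costs by shortest-path distances. No path loses profit. Given a tree of the new instance, expand its arcs into shortest paths and take a rooted tree spanning their union. This costs no more and loses no vertex, so the change is safe. Zero-cost arcs keep cost zero, and the triangle inequality now holds. In particular, skipping a non-root vertex never raises the cost of a rooted path.

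*Remove.* If some $v\ne s$ has zero prize, delete it. This is safe because paths can skip $v$. Otherwise every vertex is entered by a zero-cost arc, so there is a cycle of cost zero. Take distinct vertices $u,v$ on it with $v\ne s$. By the triangle inequality, $g(u,v)=g(v,u)=0$, and $u,v$ have the same costs to and from every other vertex. Delete $v$ and add its prize to that of $u$. A path through $v$ keeps at least its profit, by skipping $v$ if it contains $u$ and by using $u$ in place of $v$ otherwise. A tree of the new instance is converted by adding the arc $(u,v)$ if it contains $u$. So this change is safe too.

Once denominators are cleared, all numbers remain nonnegative integers, and neither the costs nor the total prize ever increase. The running time is therefore polynomial. □

We apply this lemma to truncated distances, an idea taken from [12]. The parameter $\mu$ below is the price of one sensor.

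**Lemma 3.2** *Given weights $w$ and $\mu\ge0$, one can find in polynomial time a family $\mathcal F_\mu$ of groups such that*
$$w(\mathcal F_\mu)-\mu|\mathcal F_\mu|\ \ge\ w(\mathcal C(\mathcal S))-5\mu|\mathcal S|\qquad\text{for every schedule }\mathcal S. \tag{1}$$

*Proof* Add a root $s$ of weight zero. For $u,v\in V$ put
$$d(s,v)=d(v,s)=1,\qquad d(u,v)=\min\{4\,l(u,v),\,1\}.$$
Let $T$ be the tree given by Lemma 3.1 for prizes $w$ and costs $\mu d$.

*From a schedule to a path.* Assign each vertex of $\mathcal C(\mathcal S)$ to one sensor that visits it during $[0,1]$, and list the vertices of each sensor in order of first visit. Concatenate the lists after $s$ to get a rooted path $P$. With respect to $d$, entering a list costs at most 1. Traversing it costs at most 4, because its sensor travels distance at most 1. Hence $d(P)\le5|\mathcal S|$.

*From the tree to groups.* Delete from $T$ the root and all arcs with $d=1$, leaving components $T_1,\dots,T_q$. Exactly one deleted arc enters each component, so
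$$d(T)=\sum_{i=1}^q\bigl(4\,l(T_i)+1\bigr).$$
Traversing every edge of $T_i$ twice gives a closed walk of length $2l(T_i)$. Cut it into $\lfloor4l(T_i)\rfloor+1$ pieces of equal length, which is less than $\frac12$. The vertices on each piece, if there are any, form a group. This gives a family $\mathcal F_\mu$ of at most $d(T)$ groups covering $V(T)\setminus\{s\}$. Therefore
$$w(\mathcal F_\mu)-\mu|\mathcal F_\mu|\ \ge\ w(V(T))-\mu d(T)\ \ge\ w(V(P))-\mu d(P)\ \ge\ w(\mathcal C(\mathcal S))-5\mu|\mathcal S|.\qquad\square$$

Algorithm 1 adjusts the price to a given number of sensors.

---

**Algorithm 1** Matching the coverage of $N$ sensors

**Input:** A metric graph $G$, weights $w$ and an integer $N\ge1$.
**Output:** A family of at most $7N$ groups.

1. Scale $w$ so that every weight is an integer multiple of $5N$.
2. If $|\mathcal F_0|<5N$, return $\mathcal F_0$.
3. By binary search, find an integer $\mu\in[0,w(V)]$ with $|\mathcal F_\mu|\ge5N>|\mathcal F_{\mu+1}|$. Put $\mathcal A=\mathcal F_{\mu+1}$ and $\mathcal B=\mathcal F_\mu$.
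4. If $|\mathcal B|\le7N$, return $\mathcal B$.
5. Select $7N-|\mathcal A|$ groups of $\mathcal B$ by Observation 2.6, counting only the weight outside $V(\mathcal A)$. Return them together with $\mathcal A$.

---

**Theorem 3.3** *Algorithm 1 runs in polynomial time. It returns at most $7N$ groups whose union has weight at least $W$, the largest weight that $N$ sensors can sweep-cover.*

*Proof* For the empty schedule, (1) gives $\mu|\mathcal F_\mu|\le w(V)$, so $\mathcal F_{w(V)+1}$ is empty. The search in line 3 can thus start from $[0,w(V)+1]$, keeping at least $5N$ groups at the left endpoint and fewer at the right. It needs no monotonicity and makes polynomially many calls to Lemma 3.2.

For an optimal schedule with at most $N$ sensors, (1) gives
$$w(\mathcal F_\mu)\ \ge\ W+\mu\,(|\mathcal F_\mu|-5N)\qquad\text{for all }\mu\ge0. \tag{2}$$
This settles the outputs of lines 2 and 4.

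In line 5 we have $x=|\mathcal A|<5N$ and $y=|\mathcal B|>7N$. Let $\theta=\frac{5N-x}{y-x}\in(0,1)$, so that $(1-\theta)x+\theta y=5N$. Averaging (2) at $\mu+1$ and at $\mu$ cancels the terms in $\mu$:
$$(1-\theta)\,w(\mathcal A)+\theta\,w(\mathcal B)\ \ge\ W+(1-\theta)(x-5N)\ >\ W-5N.$$
The selected fraction $\frac{7N-x}{y}$ of $\mathcal B$ is at least $\theta$, because
$$(7N-x)(y-x)-(5N-x)y\ =\ 2Ny-x(7N-x)\ >\ 14N^2-\tfrac{49}{4}N^2\ >\ 0.$$
The weight of the output is therefore at least
$$w(\mathcal A)+\theta\,w\bigl(V(\mathcal B)\setminus V(\mathcal A)\bigr)\ \ge\ (1-\theta)\,w(\mathcal A)+\theta\,w(\mathcal B)\ >\ W-5N.$$
Both the output weight and $W$ are multiples of $5N$, so the output weight is at least $W$. □

### 3.2 Partial sweep cover

**Theorem 3.4** *PSC and weighted PSC admit a 7-approximation.*

*Proof* Run Algorithm 1 for $N=1,\dots,n$, and return the first family that meets the quota in the original weights. We have $1\le opt\le n$, since a sensor can be placed at every vertex. By Theorem 3.3, the run with $N=opt$ meets the quota. Hence at most $7\,opt$ sensors are used. □

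### 3.3 Prize-collecting sweep cover

**Theorem 3.5** *PCSC admits a 5-LMP, and hence an 8-LMP.*

*Proof* Let $\mathcal F$ be the family given by Lemma 3.2 for $w=5\pi$ and $\mu=c$. Apply (1) to an optimal schedule $\mathcal S^*$ and subtract both sides from $5\pi(V)$:
$$c|\mathcal F|+5\pi(V\setminus V(\mathcal F))\ \le\ 5c|\mathcal S^*|+5\pi(V\setminus\mathcal C(\mathcal S^*))\ =\ 5\,opt.\qquad\square$$

### 3.4 Budgeted sweep cover

**Theorem 3.6** *BSC and weighted BSC admit a $(4,\frac47)$-bicriteria approximation.*

*Proof* Algorithm 1 returns at most $7N$ groups covering weight at least $opt$. If there are more than $4N$, keep $4N$ of them by Observation 2.6. At least $\frac47$ of the weight remains. □

This completes the proof of the main result of [12].

### 3.5 Reductions to tree problems

Theorems 3.1, 3.4 and 3.6 of [12] express their guarantees in terms of an arbitrary tree algorithm. We recover these guarantees, with 3 in place of 4, by truncating at a different length and letting sensors cooperate as in [7, 11, 12].

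The *quota tree problem* asks for a shortest tree of vertex weight at least $K$; for unit weights it is $k$-MST. The *budgeted tree problem* asks for a tree of maximum vertex weight within a length budget. Both are unrooted.

**Proposition 3.7** *The following hold, where (i) and (ii) may be read with either unit or general weights.*

*(i) An $\alpha$-approximation for the quota tree problem gives a $3\alpha$-approximation for PSC.*

*(ii) An $\alpha$-approximation for the budgeted tree problem gives a $(3,\alpha)$-bicriteria approximation for BSC.*

*(iii) PCSC admits a 3-LMP, and hence a $4r$-LMP for every $r\ge1$.*

*Proof* In the proof of Lemma 3.2, use $d(u,v)=\min\{2l(u,v),1\}$ for $u,v\in V$. A schedule $\mathcal S$ now gives a rooted path with $d(P)\le3|\mathcal S|$, and a rooted tree satisfies $d(T)=\sum_i(2l(T_i)+1)$. Space $\lfloor2l(T_i)\rfloor+1$ sensors evenly on the closed walk around $T_i$ and move them in the same direction, using a stationary sensor if the walk is trivial. The gaps are shorter than 1, so at most $d(T)$ sensors sweep-cover $V(T)\setminus\{s\}$. The resulting schedule satisfies the analogue of (1) with 3 in place of 5. Taking $w=3\pi$ and $\mu=c$ proves (iii), as in Theorem 3.5.

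For (i) and (ii), run the given algorithm on the complete graph on $V$ with lengths $d$. Deleting $s$ from $P$ shows that an optimal schedule with $m\ge1$ sensors has its covered vertices on a path of length at most $3m-1$. Attaching $s$ to the computed tree $T'$ shows that its vertices can be sweep-covered by at most $d(T')+1$ sensors. In (i), where $\alpha\ge1$, this number is at most $\alpha(3\,opt-1)+1\le3\alpha\cdot opt$. In (ii), the length budget $3N-1$ yields at most $3N$ sensors covering weight at least $\alpha\cdot opt$. □

## 4 Conclusion and future work

The bounds of [12] for all three problems follow from inequality (1), which rests on an elementary comparison of trees with paths. PCSC uses the inequality directly, while PSC and BSC add a binary search and an averaging step.

Cooperating sensors reduce the constant in (1) from 5 to 3. They cannot be removed from a shared cycle one at a time, however, so line 5 of Algorithm 1 does not apply to them. We leave open whether a similarly short argument can match the coverage of $N$ sensors with only $3N$.
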